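# SHARP THRESHOLDS FOR THE TWO-NORM DISCREPANCY IN OPTIMAL CONTROL OF QUASILINEAR PARABOLIC EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the second order theory of Bonifacius and Neitzel extends for box-constrained tracking problems with Tikhonov term, governed by $\partial_t u-\nabla\cdot\xi(u)\mu\nabla u=Bq$ in dimension $d\ge2$. Let the desired state lie in $L^\infty(I;L^2)$. At a stationary point, positivity of the Hessian on the critical cone implies quadratic growth in an $L^2$-neighborhood if $B$ maps $L^2$ into $L^2(I;W_D^{-1,r})$ with $r>4d/(d+4)$. For $r<2$ we assume elliptic regularity in addition. At $r=4d/(d+4)$ we construct a control that satisfies the second order condition and is strictly locally optimal in $L^\infty$, but not locally optimal in $L^2$. The second order condition is sufficient for all data precisely if $d\le7$ for distributed control and $d\le5$ for Neumann control. Beyond these dimensions we find the exact number of derivatives that determine quadratic growth.

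*Key words and phrases.* Optimal control, second order optimality conditions, two-norm discrepancy, quasilinear parabolic equation, counterexample.

## 1. Introduction

The subject of this article is the range of validity of second order sufficient optimality conditions for quasilinear parabolic equations. We pursue two aims: to prove such conditions under a weak hypothesis on the control operator, and to show by examples that the exponent in this hypothesis is optimal. With $I=(0,T)$ and $\Omega\subset\mathbb R^d$, the problem reads

$$\text{Minimize } J(u,q):=\tfrac12\|u-\hat u\|_{L^2(I\times\Omega)}^2+\tfrac\lambda2\|q\|_{L^2(\Lambda,\varrho)}^2,\tag{1.1a}$$

$$\partial_tu-\nabla\cdot\xi(u)\mu\nabla u=Bq\ \text{ in } I\times\Omega,\qquad u(0)=u_0,\tag{1.1b}$$

$$q\in Q_{ad}:=\{q\in L^\infty(\Lambda,\varrho): q_a\le q\le q_b\}.\tag{1.1c}$$

Here $\xi$ is scalar, $\mu$ is a measurable matrix function, and the boundary conditions may be mixed.

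The reduced objective $j$ of a nonlinear control problem is typically differentiable in $L^\infty$, whereas its Hessian can be coercive only in $L^2$. Under this two-norm discrepancy, second order conditions in general give optimality only in an $L^\infty$-neighborhood; see Ioffe [16] and, for semilinear elliptic equations in higher dimensions, Bonnans [4]. Dunn [10] showed that coercivity on the critical cone may be insufficient even for that. Casas and Tröltzsch [7, 8] identified a structure, common in problems with a Tikhonov term, under which both difficulties disappear. Quasilinear elliptic problems are treated in [6, 9].

Bonifacius and Neitzel [3, Theorem 4.12] established this structure for (1.1) with $d\in\{2,3\}$ and $\hat u\in L^\infty(I;L^2)$. They assume, for some $p>d$, that $-\nabla\cdot\mu\nabla+1\colon W_D^{1,p}\to W_D^{-1,p}$ is an isomorphism and that $B$ extends to a bounded operator

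$$B\colon L^2(\Lambda,\varrho)\to L^2(I;W_D^{-1,r})\tag{1.2}$$

with $r=p$. This excludes space-dependent Neumann control for $d=3$. Related work concerns smoother settings [5], the SQP method [14], state constraints [15], and higher regularity of the state [13]. We know of no earlier result on where the second order theory for (1.1) ceases to hold.

We show that the critical exponent in (1.2) is

$$r=\frac{4d}{d+4},$$

that is, $4/3$ for $d=2$ and $12/7$ for $d=3$. Above it the theorem of [3] remains true, and an isomorphism hypothesis is used only if $r<2$ (Theorem 4.3). At the critical exponent the theorem is false, already for $\mu=\mathrm{id}$ on a cube: a true two-norm discrepancy occurs. Below it, a stationary point with inactive bounds and coercive Hessian need not be optimal even in $L^\infty$ (Theorem 5.3).

This is the first of a sequence of thresholds. For $\hat u\in L^\infty(I;L^2)$ and smooth $\xi$, each condition below implies local optimality in $L^2$ for all data exactly in the stated range (Theorems 5.4 and 5.5).

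| Condition at a stationary point | Distributed control | Neumann control | Flux $\lvert x\rvert^{-\theta}q$, $d=3$ |
|---|---|---|---|
| $j''$ coercive on the critical cone | $d<8$ | $d<6$ | $\theta<3/4$ |
| $j''$ coercive in all directions | $d<12$ | $d<8$ | $\theta<5/6$ |
| Taylor polynomial of degree $k-1\ge2$ grows quadratically | $d<4k$ | $d<2k+2$ | $\theta<1-\frac1{2k}$ |

The last column refers to Neumann control on a cube with $\mu=\mathrm{id}$, the origin at the center of a face, and $0\le\theta<1$. We also find the thresholds of the first two control types for $\hat u\in L^\infty(I;L^m)$, $2\le m<\infty$.

The proofs use two classical devices from the theory of filtration equations, the Kirchhoff transformation and the dual equation in nondivergence form; see [21]. They give an exact formula for $j(q)-j(\bar q)$. In it the nonlinearity is weighted by $\nabla\cdot\mu^\top\nabla\bar z$, where $\bar z$ is the adjoint state. This weight is in general no more regular than $\hat u$, and our examples let it concentrate on a sequence of parabolic cylinders. The passage from an expansion of $j$ to quadratic growth follows [4, 7].

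Section 2 contains the assumptions and the linear theory that we cite. Section 3 compares the state equation with a linear one, and Section 4 derives the optimality conditions. The counterexamples are constructed in Section 5. A compactness lemma is proved in the appendix.

## 2. Notation and assumptions

### 2.1. Notation

We write $\Omega_T=I\times\Omega$, and $(f,g)$ for the integral of $fg$ over $\Omega_T$. The space $W_D^{1,r}$ is the closure in $W^{1,r}(\Omega)$ of the smooth functions vanishing near the Dirichlet part $\Gamma_D$, and $W_D^{-1,r}=(W_D^{1,r'})^*$. We set

$$V=W_D^{1,2},\qquad \mathbb W=W^{1,2}(I;V^*)\cap L^2(I;V),\qquad A=-\nabla\cdot\mu\nabla\colon V\to V^*.$$

The domain of $A^*=-\nabla\cdot\mu^\top\nabla$ on $L^\nu$ is $\mathcal D_\nu$. A *mixed space* is a space $L^\sigma(I;L^\nu)$ with $1<\sigma,\nu<\infty$. The norm of $L^k(\Lambda,\varrho)$ is $\|\cdot\|_k$, and $\|\cdot\|_\infty$ denotes any supremum norm. Constants $c$ may change from line to line.

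### 2.2. Assumptions

**Assumption 1.** *$\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded domain, $\Gamma_N\subset\partial\Omega$ is relatively open, and $\Gamma_D=\partial\Omega\setminus\Gamma_N$. The set $\Omega\cup\Gamma_N$ is Gröger regular [3, Definition A.1] with volume-preserving charts.*

**Assumption 2.** *$\mu\colon\Omega\to\mathbb R^{d\times d}$ is measurable, bounded and uniformly elliptic. The function $\xi\in C^2(\mathbb R)$ lies between two positive constants.*

**Assumption 3.** *The measure $\varrho$ is finite, $q_a\le q_b$ belong to $Q:=L^\infty(\Lambda,\varrho)$, and $\lambda>0$. For some $p>d$ and $s>2p/(p-d)$, the operator $B\colon Q\to L^s(I;W_D^{-1,p})$ is linear and bounded, and $u_0=y_0(0)$ for some*

$$y_0\in W^{1,s}(I;W_D^{-1,p})\cap L^s(I;W_D^{1,p})\cap C(\overline{\Omega_T}).$$

*The desired state satisfies $\hat u\in L^\infty(I;L^m)$ for a fixed $m\in[2,\infty)$.*

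These assumptions are in force throughout. The following properties are imposed only where stated.

**Definition 2.1.** Let $k\ge2$ be an integer and $r\in(1,\infty)$. The operator $B$ has the *extension property* $(E_k^r)$ if

$$\|B\eta\|_{L^k(I;W_D^{-1,r})}\le c\|\eta\|_k\qquad\forall\eta\in Q.$$

The exponent $r$ is *admissible* if $r\ge2$, or if $A^*+1\colon W_D^{1,r'}\to W_D^{-1,r'}$ is an isomorphism. The *critical exponent* $r_k$ is given by

$$\frac1{r_k}=\frac1{km'}+\frac1d .$$

**Remark 2.2.** For finite $\varrho$, the hypotheses of [3] imply Assumptions 1–3 with $m=2$, so that $r_2=4d/(d+4)$. They also include $(E_2^p)$. If moreover $\mu$ is symmetric, then every $r\ge p'$ is admissible by interpolation [12]. For $d=3$ this covers all $r>r_2$.

**Example 2.3** (Distributed control). Let $\Lambda=I\times\omega$ with $\omega\subset\Omega$, and let $B$ be extension by zero. By the Sobolev embedding, $(E_k^r)$ holds if $1/r\ge1/k-1/d$. Hence it holds with some $r>\max\{2,r_k\}$ if $d<2km$, and with $r=r_k$ if $d=2km$.

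**Example 2.4** (Neumann control). Let $\Lambda=I\times\Gamma_N$, and let $B$ be the adjoint of the trace. The trace theorem gives

$$L^\nu(\Gamma_N)\hookrightarrow W_D^{-1,d\nu/(d-1)},\qquad 1<\nu<\infty.\tag{2.1}$$

Hence $(E_k^r)$ holds with some $r>\max\{2,r_k\}$ if $d<(k+1)m$, and with $r=r_k$ if $d=(k+1)m$.

### 2.3. Linear theory

**Proposition 2.5.**

(i) *([18, Theorem 2.13].) Let $\tilde\mu\colon\Omega_T\to\mathbb R^{d\times d}$ be measurable, bounded and uniformly elliptic. The solution $w\in\mathbb W$ of $\partial_tw-\nabla\cdot\tilde\mu\nabla w=f$, $w(0)=0$, satisfies $\|w\|_{C^\alpha(\overline{\Omega_T})}\le c\|f\|_{L^s(I;W_D^{-1,p})}$. Here $\alpha>0$ and $c$ depend on $\tilde\mu$ only through its bounds.*

(ii) *(Gaussian bounds and analyticity; [19, Chapter 6].) For $1<\nu\le\tilde\nu<\infty$ and $0<t\le T$,*

$$\|(A^*+1)^{1/2}e^{-tA^*}\|_{\mathcal L(L^\nu,L^{\tilde\nu})}\le c\,t^{-\frac12-\frac d2(\frac1\nu-\frac1{\tilde\nu})}.$$

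(iii) *([2, Theorem 5.1] with [11].) The operator $(A^*+1)^{1/2}$ is an isomorphism $W_D^{1,\nu}\to L^\nu$ for $1<\nu\le2$, and $L^\nu\to W_D^{-1,\nu}$ for $2\le\nu<\infty$.*

(iv) *([17].) If a bounded analytic semigroup on an $L^2$-space is contractive in $L^1$ and $L^\infty$, then its negative generator has maximal parabolic regularity on $L^\nu$, $1<\nu<\infty$.*

(v) *([20], [1, Theorem 7.1].) Let the operators $L(t)$, $t\in[0,T]$, have maximal parabolic regularity on a Banach space $E$ with common dense domain $\mathcal D$. If $L\in C([0,T];\mathcal L(\mathcal D,E))$, then $L(\cdot)$ has maximal parabolic regularity on $L^\sigma(I;E)$, $1<\sigma<\infty$.*

For $\eta\in Q$, let $G\eta\in\mathbb W$ be the solution $y$ of the linear equation

$$\partial_ty+Ay=B\eta,\qquad y(0)=0.$$

By (i), $\|G\eta\|_\infty\le c\|\eta\|_\infty$. The extension property enters the positive results only through the next lemma, which is proved in Appendix A.

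**Lemma 2.6.** *Let $(E_k^r)$ hold with an admissible $r>r_k$. Then $G$ extends to a compact operator $L^k(\Lambda,\varrho)\to L^\sigma(I;L^{km'})$ for some $\sigma\in(k,\infty)$.*

## 3. The quasilinear state equation

### 3.1. A dual equation in nondivergence form

In this subsection, $a\in C(\overline{\Omega_T})$ is a positive function.

**Lemma 3.1.** *Let $X=L^\sigma(I;L^\nu)$ be a mixed space. For $f\in X$, the problem*

$$-\partial_tz+aA^*z=f,\qquad z(T)=0,\tag{3.1}$$

*has a unique solution $z\in W^{1,\sigma}(I;L^\nu)\cap L^\sigma(I;\mathcal D_\nu)$. The mapping $f\mapsto A^*z$ is bounded on $X$.*

*Proof.* Fix $t$ and put $b=a(t,\cdot)$. The form of $A^*$, considered in $L^2(\Omega,dx/b)$, is closed and sectorial. Its operator is $bA^*$ with domain $\mathcal D_2$. The criteria for positivity and $L^\infty$-contractivity [19, Chapters 2 and 4] do not involve the weight, and they apply to this form and to its adjoint. Thus Proposition 2.5(iv) is applicable.

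The resulting operator on $L^\nu$ is the part of the $L^2$-operator if $\nu\ge2$, and its closure if $\nu<2$. The same is true of $A^*$, and $b$ and $1/b$ are bounded. So this operator is $bA^*$ with domain $\mathcal D_\nu$. Since $t\mapsto a(t,\cdot)A^*\in\mathcal L(\mathcal D_\nu,L^\nu)$ is continuous, Proposition 2.5(v) gives the claim after time reversal. □

By uniqueness, $z$ does not depend on the choice of $X$. Hence

$$(Kg,f)=(g,A^*z)$$

defines an operator $K$ that is bounded on every mixed space. If $f=0$ for $t>t_0$, then $z=0$ for $t>t_0$. Therefore $K$ is *causal*: $g=0$ for $t<t_0$ implies $Kg=0$ for $t<t_0$.

**Lemma 3.2.** *If $e\in\mathbb W$ and $w\in L^2(I;V)$ satisfy $\partial_te+Aw=0$ and $e(0)=0$, then $e=K(ae-w)$.*

*Proof.* Let $f\in L^2(\Omega_T)$. Testing with the solution $z\in\mathbb W$ of (3.1) gives

$$0=(e,-\partial_tz)+(w,A^*z)=(e,f)-(ae-w,A^*z).\qquad\square$$

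### 3.2. Comparison with the linear equation

With $\Phi(u)=\int_0^u\xi$, equation (1.1b) reads $\partial_tu+A\Phi(u)=Bq$.

**Proposition 3.3.** *For $q\in Q$, equation (1.1b) has a unique solution $S(q)\in\mathbb W\cap C(\overline{\Omega_T})$. Its restriction to $t<t_0$ depends only on the restriction of $Bq$ to $t<t_0$. If $(\eta_n)$ is bounded in $Q$ and $G\eta_n\to0$ in $L^2(\Omega_T)$, then $S(q+\eta_n)\to S(q)$ uniformly.*

*Proof.* Existence follows as in [18]. For $w\in C(\overline{\Omega_T})$, let $u$ solve (1.1b) with $\xi(w)$ in place of $\xi(u)$. Apply the energy estimate and Proposition 2.5(i) to $u-y_0$. They confine $u$ to a bounded subset of $\mathbb W$ and a compact subset of $C(\overline{\Omega_T})$, depending only on a bound for $\|q\|_\infty$. By this compactness and linear uniqueness, $w\mapsto u$ is continuous. Schauder's theorem gives a solution.

For two solutions, $\Phi(u_1)-\Phi(u_2)=a(u_1-u_2)$ with a continuous positive $a$. Lemma 3.2 gives $u_1=u_2$. This argument applies on every interval $(0,t_0)$.

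In the last assertion, $G\eta_n$ is bounded in $\mathbb W$ and so tends to zero weakly there. Thus $B\eta_n=(\partial_t+A)G\eta_n\rightharpoonup0$ in $L^2(I;V^*)$. Every subsequence of $S(q+\eta_n)$ has a further subsequence that converges uniformly and weakly in $\mathbb W$. Its limit solves (1.1b), and hence equals $S(q)$. □

From now on $\bar q\in Q_{ad}$ is a reference control, $\bar u=S(\bar q)$, and $K$ is formed with $a=\xi(\bar u)$. For $\eta\in Q$ we write

$$\begin{aligned}y&=G\eta,& v&=y-K((a-1)y),\\ h&=S(\bar q+\eta)-\bar u,\qquad& R&=\Phi(\bar u+h)-\Phi(\bar u)-ah.\end{aligned}\tag{3.2}$$

By Proposition 3.3, $\|h\|_\infty\to0$ as $\|\eta\|_\infty\to0$.

**Lemma 3.4.** *We have $h=v-KR$. For every mixed space $X$ there are $c>0$ and $\varepsilon\in(0,1]$ such that $\|v\|_X\le c\|y\|_X$ and, if $\|h\|_\infty\le\varepsilon$,*

$$\|h\|_X\le c\|y\|_X,\qquad\|h-v\|_X\le c\|h\|_\infty\|y\|_X.$$

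*Proof.* The identity is Lemma 3.2 with $e=h-y$ and $w=ah+R-y$. The bound on $v$ holds because $K$ is bounded. If $\|h\|_\infty\le1$, then $|R|\le ch^2$, so $\|h-v\|_X\le c\|h\|_\infty\|h\|_X$. For small $\|h\|_\infty$ this term can be absorbed. □

## 4. Optimal control problem

### 4.1. Expansion of the reduced objective

Let $j(q)=J(S(q),q)$. The *adjoint state* $\bar z$ is the solution of (3.1) with $f=\bar u-\hat u$. By Lemma 3.1,

$$\psi:=A^*\bar z\in L^\sigma(I;L^m)\qquad\forall\sigma<\infty.$$

For $\eta\in Q$ we set

$$j'(\bar q)\eta=\lambda\int_\Lambda\bar q\eta\,d\varrho+(\bar u-\hat u,v)=\lambda\int_\Lambda\bar q\eta\,d\varrho+\int_I\langle B\eta,\bar z\rangle\,dt,\tag{4.1}$$

$$j''(\bar q)\eta^2=\lambda\|\eta\|_2^2+(1-\xi'(\bar u)\psi,v^2).\tag{4.2}$$

The two expressions in (4.1) agree, since

$$(\bar u-\hat u,v)=(\bar u-\hat u-(a-1)\psi,y)=(-\partial_t\bar z+A^*\bar z,y).$$

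Put $T_2(\eta)=j(\bar q)+j'(\bar q)\eta+\frac12j''(\bar q)\eta^2$.

**Proposition 4.1.** *For all $\eta\in Q$,*

$$j(\bar q+\eta)-j(\bar q)=j'(\bar q)\eta+\tfrac\lambda2\|\eta\|_2^2+\tfrac12(h,h)-(\psi,R).\tag{4.3}$$

*Let $X=L^\sigma(I;L^{2m'})$ with $2<\sigma<\infty$. If $\|h\|_\infty$ is sufficiently small, then*

$$|j(\bar q+\eta)-T_2(\eta)|\le c\|h\|_\infty\|y\|_X^2.\tag{4.4}$$

*Proof.* Expand the squares in $J$ and use $(\bar u-\hat u,h)=(\bar u-\hat u,v)-(\psi,R)$. This gives (4.3), and hence

$$j(\bar q+\eta)-T_2(\eta)=\tfrac12(1-\xi'(\bar u)\psi,h^2-v^2)-(\psi,R-\tfrac12\xi'(\bar u)h^2).$$

We have $|R-\frac12\xi'(\bar u)h^2|\le c|h|^3$ and $1+|\psi|\in L^{(\sigma/2)'}(I;L^m)$. Hölder's inequality and Lemma 3.4 yield (4.4). □

The remainder in (4.4) is $o(\|\eta\|_\infty^2)$. Thus (4.1) and (4.2) are the Taylor coefficients of $j$ on $Q$, and in the setting of [3] they are the derivatives used there. The next lemma provides the Taylor polynomials of higher degree.

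**Lemma 4.2.** *Let $k\ge3$, $\xi\in C^{k-1}(\mathbb R)$, and $X=L^\sigma(I;L^{km'})$ with $k<\sigma<\infty$. There is a continuous polynomial $T_{k-1}$ on $Q$ of degree at most $k-1$ such that, for sufficiently small $\|h\|_\infty$,*

$$|j(\bar q+\eta)-T_{k-1}(\eta)|\le c\|y\|_X^k.$$

*Proof.* For $1\le l\le k$, let $X_l=L^{\sigma/l}(I;L^{km'/l})$. These are mixed spaces, and multiplication maps $X_l\times X_{\tilde l}$ boundedly into $X_{l+\tilde l}$ if $l+\tilde l\le k$. We say that $g=g(\eta)$ *has order* $i\le k$ if there are $l$-homogeneous polynomial maps $g_l$, $1\le l<i$, with $\|g_l\|_{X_l}\le c\|y\|_X^l$ and

$$\Big\|g-\sum_{\nu<l}g_\nu\Big\|_{X_l}\le c\|y\|_X^l,\qquad1\le l\le i.$$

This property is preserved by sums, by $K$, and by multiplication with fixed bounded functions. By Lemma 3.4, $v$ has order $k$ and $h$ has order $1$.

If $h$ and $g$ have order $i<k$, then $hg$ has order $i+1$, with $(hg)_l=\sum_{\nu<l}h_\nu g_{l-\nu}$. For $l=1$ the required estimate follows from $\|h\|_\infty\le1$. For $2\le l\le i+1$, write

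$$hg=\sum_{\nu\le l-2}h_\nu g+\Big(h-\sum_{\nu\le l-2}h_\nu\Big)g.$$

Estimate the last product in $X_{l-1}\times X_1$. In the $\nu$-th summand, expand $g$ with remainder in $X_{l-\nu}$.

By Taylor's formula,

$$R=\sum_{\nu=2}^{k-1}\frac{\xi^{(\nu-1)}(\bar u)}{\nu!}h^\nu+\tilde R,\qquad|\tilde R|\le c|h|^k.$$

The term $\tilde R$ has order $k$, with vanishing polynomials. So if $h$ has order $i<k$, then $h=v-KR$ has order $i+1$. By induction, $h$ and $h^2$ have order $k$. Insert their expansions into

$$j(\bar q+\eta)-j(\bar q)=\lambda\int_\Lambda(\bar q\eta+\tfrac12\eta^2)\,d\varrho+(\bar u-\hat u,h)+\tfrac12(1,h^2).$$

The claim follows because $\bar u-\hat u$ and $1$ belong to the dual of $X_k$. □

### 4.2. Second order optimality conditions

The control $\bar q$ is *stationary* if $j'(\bar q)(q-\bar q)\ge0$ for all $q\in Q_{ad}$. We say that $j$ has *quadratic growth in the sense of $L^\nu$*, $\nu\in\{2,\infty\}$, if there are $\delta,\varepsilon>0$ with

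$$j(q)\ge j(\bar q)+\tfrac\delta2\|q-\bar q\|_2^2\qquad\forall q\in Q_{ad},\ \|q-\bar q\|_\nu\le\varepsilon.\tag{4.5}$$

The same terminology applies to $q\mapsto T_{k-1}(q-\bar q)$. If (4.5) holds with $\delta=0$, then $\bar q$ is a *local solution* in the sense of $L^\nu$. When $j'(\bar q)$ is continuous on $L^2(\Lambda,\varrho)$, the *critical cone* is

$$C_{\bar q}=\{\eta\in L^2(\Lambda,\varrho): j'(\bar q)\eta=0,\ \eta\ge0\text{ where }\bar q=q_a,\ \eta\le0\text{ where }\bar q=q_b\}.$$

**Theorem 4.3.** *Let $(E_2^r)$ hold with an admissible $r>r_2$. Then $j'(\bar q)$ and $j''(\bar q)$ extend continuously to $L^2(\Lambda,\varrho)$. Every local solution is stationary and satisfies $j''(\bar q)\eta^2\ge0$ on $C_{\bar q}$. For stationary $\bar q$, the following are equivalent:*

(i) *$j''(\bar q)\eta^2>0$ for all $\eta\in C_{\bar q}\setminus\{0\}$;*

(ii) *$j$ has quadratic growth in the sense of $L^2$;*

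(iii) *$j$ has quadratic growth in the sense of $L^\infty$.*

*Proof.* By Lemmas 2.6 and 3.4, $\eta\mapsto v$ is compact from $L^2(\Lambda,\varrho)$ into $L^\sigma(I;L^{2m'})$ for some $\sigma>2$. So both derivatives extend, and $j''(\bar q)\eta^2=\lambda\|\eta\|_2^2+b(\eta)$ with a weakly sequentially continuous form $b$. Proposition 3.3 and (4.4) give

$$j(\bar q+\eta)=T_2(\eta)+o(\|\eta\|_2^2),\qquad\bar q+\eta\in Q_{ad},\quad\|\eta\|_2\to0.\tag{4.6}$$

In particular, local solutions are stationary.

*Step 1: Necessity.* Let $\bar q$ be stationary, let $g\in L^2(\Lambda,\varrho)$ represent $j'(\bar q)$, and let $\eta\in C_{\bar q}$. Stationarity and the sign conditions give $g\eta\ge0$, hence $g\eta=0$ almost everywhere. With the pointwise projection $P$ onto $Q_{ad}$, put $\eta_n=n(P(\bar q+\eta/n)-\bar q)$. Then $|\eta_n|\le|\eta|$, $\eta_n\in C_{\bar q}\cap Q$, and $\eta_n\to\eta$ in $L^2$. Moreover, $\bar q+\tau\eta_n\in Q_{ad}$ for $0\le\tau\le1/n$.

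Suppose that (4.5) holds with $\nu=\infty$ and $\delta\ge0$. Letting $\tau\to0$ and then $n\to\infty$ gives $j''(\bar q)\eta^2\ge\delta\|\eta\|_2^2$. This proves the necessary condition and (iii)⇒(i).

*Step 2: Sufficiency.* Clearly (ii) implies (iii). Suppose that (ii) fails. Then there are $\bar q+\tau_n\eta_n\in Q_{ad}$ with $\|\eta_n\|_2=1$, $0<\tau_n\to0$ and $j(\bar q+\tau_n\eta_n)\le j(\bar q)+\tau_n^2/n$. We may assume $\eta_n\rightharpoonup\eta$. By (4.6),

$$\tau_n^{-1}j'(\bar q)\eta_n+\tfrac12(\lambda+b(\eta_n))\le o(1).$$

The first term is nonnegative. Hence $j'(\bar q)\eta=0$ and $\lambda+b(\eta)\le0$. The sign conditions pass to weak limits, so $\eta\in C_{\bar q}\setminus\{0\}$. Since $j''(\bar q)\eta^2\le\lambda+b(\eta)\le0$, condition (i) fails. □

### 4.3. Conditions on Taylor polynomials

**Theorem 4.4.** *Let $k\ge3$ and $\xi\in C^{k-1}(\mathbb R)$, and let $(E_k^r)$ hold with an admissible $r>r_k$. Then $j$ has quadratic growth at $\bar q$ in the sense of $L^2$ if and only if $T_{k-1}$ has. For $k=3$, this is the case if $\bar q$ is stationary and $j''(\bar q)\eta^2\ge\delta\|\eta\|_2^2$ on $Q$ for some $\delta>0$.*

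*Proof.* Let $\bar q+\eta_n\in Q_{ad}$ and $\|\eta_n\|_2\to0$. It suffices to show that $j(\bar q+\eta_n)-T_{k-1}(\eta_n)=o(\|\eta_n\|_2^2)$. The $\eta_n$ are uniformly bounded, so $\|\eta_n\|_k^k\le c\|\eta_n\|_2^2$. Let $X$ be the target space in Lemma 2.6. Then $G\eta_n\to0$ in $X$, and the states converge uniformly by Proposition 3.3. By Lemma 4.2, the difference is at most $c\|G\eta_n\|_X^k$ in modulus.

Fix $\tau>0$ and split $\eta_n=\eta_n^0+\eta_n^1$ with $\eta_n^1=\eta_n\mathbf 1_{\{|\eta_n|>\tau\}}$. Then

$$\|G\eta_n^0\|_X^k\le c\tau^{k-2}\|\eta_n\|_2^2.$$

The measure of $\{|\eta_n|>\tau\}$ tends to zero. Hence the nonzero $\eta_n^1$, normalized in $L^k$, tend weakly to zero. By compactness,

$$\|G\eta_n^1\|_X^k=o(\|\eta_n^1\|_k^k)=o(\|\eta_n\|_2^2).$$

Now let $\tau\to0$. □

## 5. Sharpness of the thresholds

We consider the following properties of a problem (1.1).

- $(P_2)$: If $\bar q$ is stationary and $j''(\bar q)\eta^2\ge\delta\|\eta\|_2^2$ for some $\delta>0$ and all bounded critical directions $\eta$, then $\bar q$ is a local solution in the sense of $L^2$.
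- $(P_k)$, $k\ge3$: If $T_{k-1}$ has quadratic growth at $\bar q$ in the sense of $L^2$, then $\bar q$ is a local solution in the sense of $L^2$.

Theorem 4.4 yields $(P_k)$. Theorem 4.3 yields $(P_2)$, because Step 1 of its proof shows that $C_{\bar q}\cap Q$ is dense in $C_{\bar q}$.

### 5.1. A concentrating adjoint state

Fix $k\ge2$. Let $T=2$, $\lambda=1$, $u_0=0$, $\mu=\mathrm{id}$, and $\Omega=(-1,1)^{d-1}\times(0,2)$. Let $\xi$ be any smooth function as in Assumption 2 with

$$\xi(u)=1+k\gamma u^{k-1}+O(u^k)\quad\text{as }u\to0,\qquad\gamma\ne0.$$

An example is $\xi(u)=1+\frac12(\sin u)^{k-1}$. Put

$$\ell_n=2^{-n^2},\qquad I_n=(\ell_n^2,2\ell_n^2),\qquad Z=\{|x|<1,\ x_d>0\},$$

for $n\ge1$. We treat two cases at once.

- (D) $\Gamma_D=\partial\Omega$, $U=Z\cap\{x_1<0\}$, and $f_n$ is the volume source $\ell_n^{-2}\mathbf 1_{I_n\times\ell_nU}$.
- (N) $\Gamma_N=\partial\Omega$, $U=\{|x|<1,\ x_d=0\}$, and $f_n$ is the surface source $\ell_n^{-1}\mathbf 1_{I_n\times\ell_nU}$.

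Odd or even reflection turns $A=-\Delta$ into the Laplacian on a torus. Hence every $r\in(1,\infty)$ is admissible, and $A$ has maximal parabolic regularity on $W_D^{-1,r}$ with domain $W_D^{1,r}$. Since $W^{1,r_k}\hookrightarrow L^{km'}$, property $(E_k^{r_k})$ implies

$$\|G\eta\|_{L^k(I;L^{km'})}\le c\|\eta\|_k\qquad\forall\eta\in Q.\tag{5.1}$$

Write the solution of $\partial_tw+Aw=f_n$, $w(0)=0$, as $w(t,x)=Y_n(t/\ell_n^2,x/\ell_n)$. Extend $Y_n$ by zero to $(0,\infty)\times\{x_d>0\}$. Let $Y$ be the heat potential of the source $\mathbf 1_{(1,2)\times U}$ on the half-space, with the corresponding boundary condition.

**Lemma 5.1.** *We have $Y_n\to Y$ pointwise and $0\le Y_n\le\bar Y$, where*

$$\|\bar Y(t)\|_{L^1}\le c,\qquad\|\bar Y(t)\|_\infty\le c(1+t)^{-d/2}.\tag{5.2}$$

*Moreover, there is $\varphi\in C_c^\infty((2,3)\times(Z\cap\{x_1>0\}))$ with*

$$\gamma\iint Y^k\Delta\varphi\,dx\,dt=-1.\tag{5.3}$$

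*Proof.* By the method of images, the heat kernels of $\Omega/\ell_n$ converge pointwise to that of the half-space. For times up to $2/\ell_n^2$ they have a common Gaussian bound. We may therefore take

$$\bar Y(t,x)=c\int_1^{\min\{t,2\}}\int_U(t-\tau)^{-d/2}e^{-|x-x'|^2/(c(t-\tau))}\,dx'\,d\tau$$

for $t>1$, and $\bar Y=0$ otherwise. In case (N), $dx'$ is surface measure. In both cases the inner integral is at most $c\min\{(t-\tau)^{-1/2},(t-\tau)^{-d/2}\}$, and its integral in $x$ is bounded. This proves (5.2), and dominated convergence gives $Y_n\to Y$.

For $t>2$, the odd or even extension of $Y(t)$ is real analytic on $\mathbb R^d$, tends to zero at infinity, and is positive for $x_d>0$. If $\Delta(Y(t)^k)$ vanished on an open set, it would vanish everywhere, and Liouville's theorem would give $Y(t)=0$. So $\Delta(Y^k)$ does not vanish identically on $(2,3)\times(Z\cap\{x_1>0\})$, and $\varphi$ exists. □

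Let $\Lambda=I\times\Lambda_0$, and let $B$ be as in Assumption 3, with $(Bq)(t)$ depending only on $q(t,\cdot)$. We impose two conditions.

- (B1) For $t<1$, $(Bq)(t)$ vanishes on $C_c^\infty(\Omega\cap\{x_1>0\})$.
- (B2) There are $\kappa\in(0,d/(km)]$, numbers $\beta,c_0>0$, and $\eta_n\in Q$ with

$$0\le\eta_n\le1,\qquad B\eta_n=\ell_n^\kappa f_n,\qquad\varrho(\{\eta_n\ne0\})\le c_0\ell_n^{2+\beta}.$$

Set $q_b=2$. If $k\ge3$, set $q_a=-1$ and $\bar q=0$. If $k=2$, use these values for $t>1$, and set $q_a=\bar q=1$ for $t<1$.

**Proposition 5.2.** *Let (B1) and (B2) hold with $\beta\ge k\kappa+d/m'$. There is $\hat u\in L^\infty(I;L^m)$ such that $\bar q$ is stationary and the following statements hold.*

(i) *If $k=2$, then $C_{\bar q}$ consists of all $\eta$ vanishing for $t<1$, and $j''(\bar q)\eta^2\ge\|\eta\|_2^2$ on $C_{\bar q}\cap Q$. If $k\ge3$, then no bound is active and*

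$$T_{k-1}(\eta)=j(\bar q)+\tfrac12\|\eta\|_2^2+\tfrac12\|G\eta\|_{L^2(\Omega_T)}^2.\tag{5.4}$$

(ii) *The control $\bar q$ is not a local solution in the sense of $L^2$. Thus $(P_k)$ fails.*

(iii) *If $\beta>k\kappa+d/m'$, then $\bar q$ is not a local solution in the sense of $L^\infty$ either.*

(iv) *If (5.1) holds, then $j$ has quadratic growth in the sense of $L^\infty$. For $k=2$, the form $j''(\bar q)$ is then continuous on $L^2(\Lambda,\varrho)$ and coercive on all of $C_{\bar q}$.*

*Proof. Step 1: The desired state.* The functions $\bar u=S(\bar q)$ and $a=\xi(\bar u)$ are already determined. They are continuous, with $\bar u(0,0)=0$ and $a(0,0)=1$. With $N=4c_0$, define

$$z_n(t,x)=\ell_n^{2-d/m}\varphi(t/\ell_n^2,x/\ell_n),\qquad\bar z=N\sum_{n\ge1}z_n,\qquad\hat u=\bar u+\partial_t\bar z+a\Delta\bar z.$$

The $z_n$ are supported in the disjoint time intervals $(2\ell_n^2,3\ell_n^2)\subset(0,1)$, and $z_n(t)\in C_c^\infty(\Omega\cap\{x_1>0\})$. The norms of $\partial_tz_n$ and $\Delta z_n$ in $L^\infty(I;L^m)$ do not depend on $n$. Hence the series converges in $W^{1,\sigma}(I;L^m)\cap L^\sigma(I;\mathcal D_m)$ for every $\sigma<\infty$, and $\hat u\in L^\infty(I;L^m)$.

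By construction, $\bar z$ is the adjoint state. The function $\psi=-\Delta\bar z$ belongs to $L^\infty(I;L^m)$ and vanishes for $t>1$. By (B1) and (4.1),

$$j'(\bar q)\eta=\int_\Lambda\bar q\eta\,d\varrho.$$

So $\bar q$ is stationary, and for $k=2$ the cone has the stated form. For bounded $\eta$ in this cone, causality gives $v=0$ for $t<1$. Then $\psi v^2=0$, and (4.2) gives the coercivity.

For $k\ge3$ we have $\bar u=0$, $v=y$ and $R=O(|h|^k)$. By Lemma 3.4, both $R$ and $h-y=-KR$ are $O(\|\eta\|_\infty^k)$ in $L^2(\Omega_T)$. Thus (5.4) follows from (4.3), and (i) is proved.

*Step 2: The perturbed states.* Fix $\tau\in(0,1]$. Then $\bar q+\tau\eta_n\in Q_{ad}$. Let $y_n,h_n,R_n$ correspond to $\tau\eta_n$ by (3.2), and put $\alpha_n=\tau\ell_n^\kappa$. By (B2),

$$y_n(t,x)=\alpha_nY_n(t/\ell_n^2,x/\ell_n).$$

For $i\ge2$, estimate (5.2) gives $\|\bar Y(t)\|_{L^i}^i\le c(1+t)^{-1}$. Integrating up to $2/\ell_n^2$, we obtain

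$$\|y_n\|_{L^i(\Omega_T)}^i\le c\,n^2\alpha_n^i\ell_n^{d+2}.$$

Hence $\|h_n\|_\infty\to0$ by Proposition 3.3. For large $n$, Lemma 3.4 yields

$$\|h_n\|_{L^i(\Omega_T)}^i\le c\,n^2\alpha_n^i\ell_n^{d+2},\qquad i\in\{2,k\}.\tag{5.5}$$

Let $\nu=\max\{k,3\}$. By (5.2), $\bar Y^\nu$ is integrable in space and time. Moreover, $a(\ell_n^2t,\ell_nx)\to1$ pointwise. Lemma 3.4 and dominated convergence therefore give, with norms in $L^\nu(\Omega_T)$,

$$\|h_n-y_n\|\le c\|(a-1)y_n\|+c\|h_n\|_\infty\|y_n\|=o\big(\alpha_n\ell_n^{(d+2)/\nu}\big).$$

Together with Lemma 5.1, this shows that

$$\alpha_n^{-1}h_n(\ell_n^2\,\cdot\,,\ell_n\,\cdot)\to Y\quad\text{in }L^k(\operatorname{supp}\varphi).\tag{5.6}$$

*Step 3: Decrease of the objective.* Put $g_n=\alpha_n^k\ell_n^{2+d/m'}$. By Taylor's formula, $R_n=\gamma_nh_n^k$ with functions $\gamma_n$ that are uniformly bounded on $\Omega_T$. Furthermore, $\sup_{\operatorname{supp}z_n}|\gamma_n-\gamma|\to0$. For $k=2$ this uses that $\operatorname{supp}z_n$ shrinks to $(0,0)$, where $\bar u$ vanishes. Rescaling and using (5.6) and (5.3), we find

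$$(\Delta z_n,R_n)=(-1+o(1))\,g_n.$$

The other summands of $\bar z$ are negligible. For $i>n$, the function $z_i$ is supported in $t<\ell_n^2$, where $h_n=0$. For $i<n$, disjointness of the supports and (5.5) give

$$\Big|\sum_{i<n}(\Delta z_i,R_n)\Big|\le c\,\ell_{n-1}^{-d/m}\|h_n\|_{L^k(\Omega_T)}^k\le c\,n^2(\ell_n/\ell_{n-1})^{d/m}g_n=o(g_n).$$

Since $(k-2)\kappa<d/m$, we also have

$$(h_n,h_n)\le c\,n^2\alpha_n^{2-k}\ell_n^{d/m}g_n=o(g_n).$$

By (B2), the first two terms on the right of (4.3) add up to at most $2c_0\ell_n^{2+\beta}$. Altogether,

$$j(\bar q+\tau\eta_n)-j(\bar q)\le2c_0\,\ell_n^{2+\beta}-(4c_0-o(1))\,\tau^k\ell_n^{2+k\kappa+d/m'}.$$

For $\tau=1$ the right-hand side is negative for large $n$. As $\|\eta_n\|_2\to0$, this proves (ii). If $\beta>k\kappa+d/m'$, it is eventually negative for every fixed $\tau>0$. This proves (iii).

*Step 4: Optimality in $L^\infty$.* Assume (5.1). Let $\bar q+\eta\in Q_{ad}$ with $\|\eta\|_\infty\le\varepsilon$, and put $\eta^-=\eta\mathbf 1_{\{t<1\}}$. By Proposition 3.3, replacing $\eta$ by $\eta^-$ does not change $(\psi,R)$. Since $\psi\in L^\infty(I;L^m)$, Lemma 3.4 and (5.1) give, for small $\varepsilon$,

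$$|(\psi,R)|\le c\|G\eta^-\|_{L^k(I;L^{km'})}^k\le c\|\eta^-\|_k^k.$$

For $k\ge3$ the right-hand side is at most $c\varepsilon^{k-2}\|\eta\|_2^2$. For $k=2$ we have $\eta^-\ge0$, so it is at most $c\varepsilon\int_\Lambda\eta^-d\varrho=c\varepsilon\,j'(\bar q)\eta$. In both cases (4.3) gives

$$j(\bar q+\eta)\ge j(\bar q)+\tfrac14\|\eta\|_2^2$$

for small $\varepsilon$. Finally, for $k=2$ the same estimates give $(|\psi|,v^2)\le c\|\eta\|_2^2$ on $Q$. Hence $j''(\bar q)$ is continuous on $L^2(\Lambda,\varrho)$, and its coercivity extends to $C_{\bar q}$ by density. □

For $k\ge3$, the polynomial (5.4) is exactly the reduced objective of the problem with $\xi\equiv1$ and otherwise the same data. That problem has quadratic growth at $\bar q$. So no condition on the derivatives of $j$ at $\bar q$ up to order $k-1$ can distinguish the two problems.

### 5.2. The critical exponent

**Theorem 5.3.** *Let $d\ge2$ and $m\in[2,\infty)$.*

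(i) *For every $k\ge2$ there is a problem with $(E_k^{r_k})$ that violates $(P_k)$, at a control where $j$ has quadratic growth in the sense of $L^\infty$. For $k=2$, conditions (i) and (iii) of Theorem 4.3 hold there, but (ii) does not.*

(ii) *For every $r\in(1,r_2)$ there is a problem with $(E_2^r)$ and a stationary control $\bar q$ that is not a local solution in the sense of $L^\infty$, although no bound is active and $j''(\bar q)\eta^2\ge\|\eta\|_2^2$ on $Q$.*

*In these problems every exponent is admissible. For $d\in\{2,3\}$ they satisfy all assumptions of [3] except the extension property.*

*Proof.* We use case (D) with a single time-dependent control. Let $0<\kappa\le\min\{1,d/(km)\}$ and $\beta>0$. Take $\Lambda=I$, and let $\varrho$ have density $\ell_n^\beta$ on $I_n$ and density $1$ elsewhere. Set

$$(Bq)(t)=q(t)\,e(t,\cdot),\qquad e=\mathbf 1_{(1,2)\times\Omega}+\sum_{n\ge1}\ell_n^\kappa f_n.$$

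Then (B1) and (B2) hold with $\eta_n=\mathbf 1_{I_n}$.

Since $0\le e\le c|x|^{\kappa-2}$, we have $e\in L^\infty(I;L^\nu)$ for some $\nu>d/2$. For $p>d$ close to $d$ and $\zeta<1$ close to $1$, the Sobolev embedding gives $L^\nu\hookrightarrow H_D^{-\zeta,p}\hookrightarrow W_D^{-1,p}$. Here $H_D^{-\zeta,p}$ is the Bessel potential space of [3]. This verifies Assumption 3 and the boundedness of $B$ on $Q$ required in [3]. The remaining assumptions of [3], other than the extension property, hold by the choices in Section 5.1.

For $\phi\in W_0^{1,r'}$, integration from the face $x_d=0$ and Hölder's inequality give

$$\int_{\ell_nU}|\phi|\le\ell_n\int_{\ell_nZ}|\partial_d\phi|\le c\,\ell_n^{1+d/r}\|\nabla\phi\|_{L^{r'}}.$$

Thus $\|e(t)\|_{W_D^{-1,r}}\le c\ell_n^{\kappa-1+d/r}$ on $I_n$. Consequently, $(E_i^r)$ holds if

$$\beta\le i(\kappa-1+d/r).$$

For (i), take $\beta=k\kappa+d/m'=k(\kappa-1+d/r_k)$. Then $(E_k^{r_k})$ holds, hence (5.1), and Proposition 5.2 applies.

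For (ii), take $k=3$ and $\beta=2(\kappa-1+d/r)$. Since $r<r_2$, we have $2(d/r-1)>d/m'$. So $\beta>3\kappa+d/m'$ for small $\kappa$, and Proposition 5.2(i) and (iii) apply. □

### 5.3. Distributed and Neumann control

**Theorem 5.4.** *Fix $d\ge2$, $m\in[2,\infty)$ and $k\ge2$, and consider problems satisfying Assumptions 1–3 with $\xi\in C^{k-1}(\mathbb R)$.*

(i) *All such problems with distributed control satisfy $(P_k)$ if and only if $d<2km$.*

(ii) *All such problems with Neumann control satisfy $(P_k)$ if and only if $d<(k+1)m$.*

*If $d$ equals the threshold, there is a counterexample with quadratic growth in the sense of $L^\infty$. If $d$ exceeds it, there is one that is not a local solution in the sense of $L^\infty$.*

*Proof.* Sufficiency follows from Examples 2.3 and 2.4 and Theorems 4.3 and 4.4. For necessity, take $\eta_n=\mathbf 1_{I_n\times\ell_nU}$ in Proposition 5.2.

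For distributed control, use case (D) with $\omega=\Omega\cap\{x_1<0\}$. Then $\kappa=2$ and $\beta=d$, and the condition $\beta\ge k\kappa+d/m'$ reads $d\ge2km$.

For Neumann control, use case (N). Then $\kappa=1$ and $\beta=d-1$, and the condition reads $d\ge(k+1)m$.

In both cases it implies $\kappa\le d/(km)$. At equality, $(E_k^{r_k})$ holds by Examples 2.3 and 2.4, so (5.1) is available. □

For these two control types, Theorem 4.3 thus applies for $d\le3$ with merely measurable $\mu$, and in every dimension if $\hat u$ is bounded. A singular actuator profile, however, produces the whole sequence of thresholds in three dimensions.

**Theorem 5.5.** *Let $d=3$, $m=2$, $\Omega=(-1,1)^2\times(0,2)$, $\Gamma_N=\partial\Omega$ and $\mu=\mathrm{id}$. For $0\le\theta<1$, let $Bq$ be the boundary flux $|x|^{-\theta}q$, with surface measure on $\Lambda=I\times\partial\Omega$. Then $(P_k)$ holds for all remaining data with $\xi\in C^{k-1}(\mathbb R)$ if and only if*

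$$\theta<1-\frac1{2k}.$$

*For $\theta=3/4$ there are data and a stationary control that satisfies conditions (i) and (iii) of Theorem 4.3, but is not a local solution in the sense of $L^2$.*

*Proof.* The profile belongs to $L^\nu(\partial\Omega)$ for some $\nu>2$. So $B$ satisfies Assumption 3 by (2.1).

By Hölder's inequality, multiplication by $|x|^{-\theta}$ maps $L^k(\partial\Omega)$ into $L^\nu(\partial\Omega)$ whenever $1/k+\theta/2<1/\nu<1$. By (2.1), $(E_k^r)$ then holds with $r=3\nu/2$. We can achieve $r>r_k$ if

$$\frac23\Big(\frac1k+\frac\theta2\Big)<\frac1{2k}+\frac13,$$

that is, if $\theta<1-1/(2k)$. Every exponent is admissible on the cube, so $(P_k)$ follows.

Conversely, take $\eta_n=|x/\ell_n|^\theta\mathbf 1_{I_n\times\ell_nU}$ in case (N). Then $\kappa=1-\theta$ and $\beta=2$. If $\theta\ge1-1/(2k)$, then $\kappa\le3/(2k)$ and $\beta\ge k\kappa+3/2$. Hence Proposition 5.2 applies.

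It remains to verify (5.1) for $k=2$ and $\theta=3/4$. Hardy's inequality on the face $x_3=0$ and the trace theorem give

$$\big\||x|^{-3/4}\phi\big\|_{L^2(\partial\Omega)}\le c\|\phi\|_{H^{5/4}(\Omega)}\le c\|(A+1)^{5/8}\phi\|_{L^2}.$$

So $B$ maps $L^2(\Lambda,\varrho)$ into $L^2(I;\mathcal D((A+1)^{5/8})^*)$. Expansion in the eigenfunctions of $A$ shows that $G$ maps it into $L^2(I;\mathcal D((A+1)^{3/8}))$. Finally, $\mathcal D((A+1)^{3/8})\hookrightarrow H^{3/4}(\Omega)\hookrightarrow L^4$. □

## Appendix A. Compactness of the linear control-to-state mapping

*Proof of Lemma 2.6.* Since $km'>\max\{2,r_k\}$, we may assume $r\le km'$. As $r>r_k$, there is $\nu>km'$ with

$$\vartheta:=\frac12+\frac d2\Big(\frac1r-\frac1\nu\Big)<1.$$

*Step 1: Boundedness.* The operator $(A^*+1)^{-1/2}$ maps $L^{r'}$ boundedly into $W_D^{1,r'}$. For $r\ge2$ this is Proposition 2.5(iii). For $r<2$, write it as $(A^*+1)^{-1}(A^*+1)^{1/2}$ and use Proposition 2.5(iii) together with admissibility. Proposition 2.5(ii) now gives

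$$\|e^{-tA^*}\|_{\mathcal L(L^{\nu'},W_D^{1,r'})}\le ct^{-\vartheta},\qquad\text{and by duality}\qquad\|e^{-tA}\|_{\mathcal L(W_D^{-1,r},L^\nu)}\le ct^{-\vartheta}.$$

We have $G\eta(t)=\int_0^te^{-(t-\tau)A}B\eta(\tau)\,d\tau$. By Young's inequality, $G$ is bounded from $L^k(\Lambda,\varrho)$ into $L^{\tilde\sigma}(I;L^\nu)$ for some $\tilde\sigma>k$.

*Step 2: Compactness.* Define $G_\varepsilon$ by restricting the integral to $\tau<t-\varepsilon$. As operators into $L^2(\Omega_T)$, we have $\|G-G_\varepsilon\|\le c\varepsilon^{1-\vartheta}$.

For $\varepsilon\le t\le T$, the operators $e^{-tA}$ are uniformly bounded from $W_D^{-1,r}$ into the domain of $A$ on $L^2$. With $B\eta$ extended by zero to negative times,

$$\partial_tG_\varepsilon\eta=e^{-\varepsilon A}B\eta(\cdot-\varepsilon)-AG_\varepsilon\eta.$$

Thus $G_\varepsilon$ is bounded into $W^{1,2}(\Omega_T)$, and hence compact into $L^2(\Omega_T)$. Its norm limit $G$ is compact into $L^2(\Omega_T)$ as well. Interpolating with the bound of Step 1 by Hölder's inequality gives compactness into $L^\sigma(I;L^{km'})$ for every $\sigma\in(k,\tilde\sigma)$. □

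## References

[1] H. Amann, Maximal regularity for nonautonomous evolution equations, *Adv. Nonlinear Stud.*, **4** (2004), 417–430.

[2] P. Auscher, N. Badr, R. Haller-Dintelmann and J. Rehberg, The square root problem for second-order, divergence form operators with mixed boundary conditions on $L^p$, *J. Evol. Equ.*, **15** (2015), 165–208.

[3] L. Bonifacius and I. Neitzel, Second order optimality conditions for optimal control of quasilinear parabolic equations, *Math. Control Relat. Fields*, **8** (2018), 1–34. Numbering refers to INS Preprint No. 1705 (2017).

[4] J. F. Bonnans, Second-order analysis for control constrained optimal control problems of semilinear elliptic systems, *Appl. Math. Optim.*, **38** (1998), 303–325.

[5] E. Casas and K. Chrysafinos, Analysis and optimal control of some quasilinear parabolic equations, *Math. Control Relat. Fields*, **8** (2018), 607–623.

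[6] E. Casas and F. Tröltzsch, First- and second-order optimality conditions for a class of optimal control problems with quasilinear elliptic equations, *SIAM J. Control Optim.*, **48** (2009), 688–718.

[7] E. Casas and F. Tröltzsch, Second order analysis for optimal control problems: improving results expected from abstract theory, *SIAM J. Optim.*, **22** (2012), 261–279.

[8] E. Casas and F. Tröltzsch, Second order optimality conditions and their role in PDE control, *Jahresber. Dtsch. Math.-Ver.*, **117** (2015), 3–44.

[9] C. Clason, V. H. Nhu and A. Rösch, No-gap second-order optimality conditions for optimal control of a non-smooth quasilinear elliptic equation, *ESAIM Control Optim. Calc. Var.*, **27** (2021), article 62.

[10] J. C. Dunn, On second order sufficient conditions for structured nonlinear programs in infinite-dimensional function spaces, in *Mathematical Programming with Data Perturbations*, Dekker, New York, 1998, 83–107.

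[11] M. Egert, R. Haller-Dintelmann and P. Tolksdorf, The Kato square root problem for mixed boundary conditions, *J. Funct. Anal.*, **267** (2014), 1419–1461.

[12] J. A. Griepentrog, K. Gröger, H.-C. Kaiser and J. Rehberg, Interpolation for function spaces related to mixed boundary value problems, *Math. Nachr.*, **241** (2002), 110–120.

[13] F. Hoppe, H. Meinlschmidt and I. Neitzel, Global-in-time solutions for quasilinear parabolic PDEs with mixed boundary conditions in the Bessel dual scale, arXiv:2303.04659.

[14] F. Hoppe and I. Neitzel, Convergence of the SQP method for quasilinear parabolic optimal control problems, *Optim. Eng.*, **22** (2021), 2039–2085.

[15] F. Hoppe and I. Neitzel, Optimal control of quasilinear parabolic PDEs with state-constraints, *SIAM J. Control Optim.*, **60** (2022), 330–354.

[16] A. D. Ioffe, Necessary and sufficient conditions for a local minimum. 3: Second order conditions and augmented duality, *SIAM J. Control Optim.*, **17** (1979), 266–288.

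[17] D. Lamberton, Équations d'évolution linéaires associées à des semi-groupes de contractions dans les espaces $L^p$, *J. Funct. Anal.*, **72** (1987), 252–262.

[18] H. Meinlschmidt and J. Rehberg, Hölder-estimates for non-autonomous parabolic problems with rough data, *Evol. Equ. Control Theory*, **5** (2016), 147–184.

[19] E. M. Ouhabaz, *Analysis of Heat Equations on Domains*, Princeton University Press, Princeton, NJ, 2005.

[20] J. Prüss and R. Schnaubelt, Solvability and maximal regularity of parabolic evolution equations with coefficients continuous in time, *J. Math. Anal. Appl.*, **256** (2001), 405–430.

[21] J. L. Vázquez, *The Porous Medium Equation: Mathematical Theory*, Oxford University Press, Oxford, 2007.
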